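# Survival-Time Risk on Reversible Channels of Unknown Order: How the Budget Sets the Required Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what order of packet-loss statistics is needed to determine survival-time risk when the channel memory is unknown. We consider a mission of $T$ slots, a survival time $D$, and acknowledgment-based scheduling with at most $B$ attempts. The statistics are assumed to be known exactly. For general stationary channels, an order proportional to $T$ is needed even with dense attempts. We then treat all channels driven by a time-reversible hidden Markov state, with no bound on the number of states or the mixing time. With dense attempts, the required order is $\sqrt T$ up to a logarithmic factor. Under a budget, order $O(\sqrt{T(B+\log(1/\varepsilon))})$ determines the risk of every policy to within $\varepsilon$. At small fixed accuracy, order $\Omega(\sqrt{BT})$ is also necessary, provided $T\ge2D$ and $C(T/D)\log(T/D)\le B\le D/C$ for a large constant $C$. The converse applies both to assessing the optimal risk and to choosing a near-optimal policy. The required order is therefore not monotone in the budget.

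**Index Terms.** Survival time, bursty packet loss, reversible hidden Markov channels, risk identifiability, model order, transmission scheduling.

## I. Introduction

A control application fails when it receives no update for longer than its survival time. The probability of this event depends on the channel over a whole mission, while channel models are fitted to short blocks of outcomes. A reliability assessment therefore extrapolates, and one needs to know when the fitted statistics justify it.

Zheng, Xu, Hofmann, and Fitzek [1] asked how far low-order statistics determine this risk and what further statistics are needed. They described the Markov channels one order above a fit and showed that a transmission budget can reverse their risk order. Their structural results stop at that one additional order. Common models, including Gilbert–Elliott channels [2], [3] and finite-state fading channels [4], generally have no finite order. Classical identifiability results for hidden Markov models require block lengths that grow with the number of states [5]. Short-memory prediction guarantees [6] depend on that number, or on the information between past and future, and concern average one-step error. This leaves the following question: *if nothing bounds the memory of the channel, what order of statistics determines the mission risk and a good schedule?*

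We answer this question for channels whose hidden state is time-reversible. Two effects set the answer. Reversibility allows the probability of a single loss pattern to be extrapolated to about the square of the observed length. Feedback works against this, because a scheduler can collect up to $B$ bits about the channel and act on dependencies that no short block reveals.

Our contributions are as follows, all for exactly known statistics.

(i) Without reversibility, order $\lfloor T/6\rfloor$ can leave the dense-attempt risk uncertain by $1/4$ (Proposition 1).

(ii) On reversible channels with dense attempts, the required order at small fixed accuracy lies between $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$, for every survival time (Theorem 1).

(iii) On reversible channels, order $O(\sqrt{BT})$ determines the risk of every policy with budget $B$ to any fixed accuracy (Theorem 2).

(iv) This order is optimal when $T\ge2D$ and $C(T/D)\log(T/D)\le B\le D/C$. For any prescribed factor and a suitable $C$, statistics of order $\sqrt{BT}/C$ leave the optimal risk uncertain by that factor, and every policy chosen from them can be worse than optimal by that factor (Theorem 3).

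Square-root approximation has a long history. It is known for monomials [7], for powers of reversible chains [8], and for inclusion–exclusion [9]. It was recently obtained for ordered products of noncommuting positive contractions by applying a polynomial to the number of failed factors [10, Sec. 5]. Our Lemma 1 uses the same counting device, a unitary dilation [11], and a bound on zero multiplicities of the type in [12]. Theorem 2 follows quickly from it. The main new arguments are the converse in Theorem 3 and the treatment of long missions in Theorem 1, where the relevant transfer operator is not self-adjoint.

## II. System Model and Problem Statement

### A. Channel and Compatible Class

As in [1], $\gamma_t=1$ means that an attempt in slot $t$ would succeed, and $\gamma_t=0$ that it would be lost. Logarithms are natural.

A channel is *reversible* if it has the following form. A stationary Markov chain $X_t$ on an arbitrary state space satisfies detailed balance, that is, $(X_1,X_2)$ and $(X_2,X_1)$ have the same law. Given the chain, the outcomes are independent, and $\gamma_t=1$ with a probability $p(X_t)$.

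The class contains all Gilbert–Elliott channels, birth–death fading models [4], and first-order Gauss–Markov fading and shadowing with real correlation coefficients. It is closed under mixtures and under combining independent state processes. It does not contain every finite-order Markov channel, so it differs from the class in [1].

The pair $(X_t,\gamma_t)$ is again a reversible chain, so in the proofs of upper bounds we take $\gamma_t$ to be a function of $X_t$. The transition operator $P$ is a self-adjoint contraction on the complex space $L^2$ of the stationary law, and $P\mathbf 1=\mathbf 1$. We write $E_0$ and $E_1$ for the orthogonal projections onto functions supported on loss and success states.

Two channels *agree to order $L$* if they give the same law to $L+1$ consecutive outcomes. They then have the same fitted Markov model of order $L$.

### B. Survival Time, Budget, and Risk

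Let $1\le D\le T$. A policy $\pi$ makes at most $B$ attempts in slots $1,\dots,T$ on every sample path. It may be randomized, and it learns $\gamma_t$ immediately if it attempts in slot $t$. The age starts at $d_0=0$, returns to zero at each successful attempt, and otherwise increases by one. With $\tau=\min\{t:d_t\ge D\}$, the risk and the optimal risk on a channel $\mathcal M$ are
$$
R_{\mathcal M}(\pi)=\Pr(\tau\le T),\qquad R^*_{\mathcal M}=\min_\pi R_{\mathcal M}(\pi).
$$
For $B\ge T$, attempting in every slot is optimal. We call these *dense attempts*.

### C. Risk Identifiability

The *required order* $L_\varepsilon(T,D,B)$ is the least $L$ such that any two reversible channels that agree to order $L$ have optimal risks within $\varepsilon$ of each other. Always $L_\varepsilon\le T-1$. Without a restriction on the channel, little more can be said.

**Proposition 1 (General channels).** *For $T\ge6$ and every $D\le T$, there are two stationary channels that agree to order $\lfloor T/6\rfloor$ and whose dense-attempt risks differ by at least $1/4$.*

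*Proof.* Let $r=\lfloor T/6\rfloor$. The first channel alternates loss and success runs of length $2r$, with uniform phase. The second does so with runs of length $r$ with probability $1/2$, and equals each constant sequence with probability $1/4$. A block of $r+1$ slots contains at most one switch. In both channels, each of the $2r$ words with one switch has probability $1/(4r)$, and each constant word has probability $1/4$. If $D>2r$, the risks are $0$ and $1/4$. If $D\le2r$, they are $1$ and at most $3/4$. ∎

### D. Structure of the Compatible Class

A *pattern* of length $t$ is a word $x\in\{0,1,*\}^t$, where $*$ leaves a slot unspecified.

**Lemma 1 (Pattern probabilities).** *If two reversible channels agree to order $L$, then every pattern $x$ of length $t$ satisfies*
$$
|\Pr(x)-\Pr{}'(x)|\le2\exp\!\Big(-\frac{(L+2)^2}{2t+1}\Big).\tag{1}
$$

*Proof.* Put $k=L+2$. We may assume $k\le t$. With $E_*=I$, we have $\Pr(x)=\langle\mathbf 1,E_{x_1}PE_{x_2}\cdots PE_{x_t}\mathbf 1\rangle$. On $L^2\oplus L^2$, define
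$$
W=\begin{pmatrix}P&\sqrt{I-P^2}\\ \sqrt{I-P^2}&-P\end{pmatrix},\qquad \Pi_i=E_{x_i}\oplus0,\qquad v=\mathbf 1\oplus0 .
$$
Then $W$ is self-adjoint, $W^2=I$, and $Wv=v$. Consider the polynomial
$$
F(u)=\Big\langle v,\prod_{i=1}^t\big[(uI+(1-u)\Pi_i)W\big]v\Big\rangle,
$$
with factors in increasing order of $i$. We have $F(0)=\Pr(x)$. For $|u|=1$ every factor is unitary, so $|F(u)|\le1$.

Expanding the product gives $F(u)=\sum_{J\subseteq\{1,\dots,t\}}(1-u)^{|J|}u^{t-|J|}c_J$, with $c_\emptyset=1$. Since $W^2=I$, for $J=\{j_1<\dots<j_s\}$ we obtain
$$
c_J=\langle\mathbf 1,E_{x_{j_1}}P^{e_1}E_{x_{j_2}}\cdots P^{e_{s-1}}E_{x_{j_s}}\mathbf 1\rangle,
$$
where $e_i\in\{0,1\}$ is the parity of $j_{i+1}-j_i$. This is the probability of an event on at most $s$ consecutive slots. The two channels thus share $c_J$ for $|J|<k$.

It follows that the difference $\sum_{w=0}^tf_wu^w$ of their polynomials is divisible by $(1-u)^k$. Hence $\sum_wf_ww^j=0$ for $0\le j<k$. Parseval's identity gives $\sum_wf_w^2\le4$.

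Let $\varphi_0,\dots,\varphi_t$ be the discrete Chebyshev polynomials, orthonormal for counting measure on $\{0,\dots,t\}$. Their endpoint values are [13, Sec. 2.8]
$$
\varphi_j(0)^2=\frac{(2j+1)(t!)^2}{(t-j)!\,(t+j+1)!}=h_j-h_{j+1},\qquad h_j=\prod_{i=1}^j\frac{t+1-i}{t+i}.
$$
The vector $f$ is orthogonal to $\varphi_0,\dots,\varphi_{k-1}$, so Cauchy–Schwarz gives $f_0^2\le4h_k$. Applying $(1-y)/(1+y)\le e^{-2y}$ with $y=(2i-1)/(2t+1)$ gives $h_k\le e^{-2k^2/(2t+1)}$. ∎

## III. Dense Attempts: The Square Root of the Mission Decides

### A. Risk Bounds from Patterns

For an open-loop schedule, [1, Thm. 1] bounds the risk by the expected number of violations $\Lambda$. This is a sum of at most $T$ probabilities of patterns of length at most $D+1$. By Lemma 1, reversible channels that agree to order $L$ satisfy
$$
|\Lambda-\Lambda'|\le2T\exp\big(-(L+2)^2/(2D+3)\big).\tag{2}
$$

The risk itself also depends on how violations cluster. Let $S(t)$ be the probability that slots $1,\dots,t$ contain no $D$ consecutive losses, so the dense-attempt risk is $1-S(T)$. Such a run occurs if and only if one of the events
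$$
A_0=\{\gamma_1=\dots=\gamma_D=0\},\qquad A_s=\{\gamma_s=1,\ \gamma_{s+1}=\dots=\gamma_{s+D}=0\}
$$
with $s\le t-D$ occurs. A nonempty intersection of these events is a pattern, and it uses at most one of any $D$ consecutive indices. Inclusion–exclusion therefore has at most $(D+1)^{t/D}$ nonzero terms, and
$$
|S(t)-S'(t)|\le2(D+1)^{t/D}\exp\big(-L^2/(2t+1)\big).\tag{3}
$$
This suffices when $T/D$ is bounded. For longer missions, we first express $S(T)$ through much earlier values of $S$.

### B. Renewal at Successes

Let $D\ge2$ and $n=D-1$. Write $A=E_0PE_0$ and $V=E_0PE_1$. On the range of $E_1$, define
$$
K(z)=zE_1PE_1+\sum_{j=1}^nz^{j+1}V^*A^{j-1}V,\qquad
y(z)=E_1\mathbf 1+\sum_{j=1}^nz^jV^*A^{j-1}E_0\mathbf 1 .
$$
The operator $K$ describes the passage from one success to the next through fewer than $D$ losses. The vector $y$ describes an initial or final loss run. Splitting a word at its successes gives, for small $|z|$,
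$$
G(z):=\sum_{t\ge0}S(t)z^t=\sum_{t<D}\Pr(0^t)z^t+z\big\langle y(\bar z),(I-K(z))^{-1}y(z)\big\rangle,\tag{4}
$$
where the inner product is linear in its second argument.

The coefficients of $K$ preserve positivity, and $K(1)$ is a symmetric substochastic kernel. Hence
$$
\|K(z)\|\le|z|,\qquad\|K'(z)\|\le D\qquad(|z|\le1).\tag{5}
$$
The next lemma shows that, slightly outside the unit disk, singularities can occur only on the real axis.

**Lemma 2 (Resolvent bound).** *Let $r_0=1+1/(100D)$. If $z=re^{i\theta}$ with $1\le r\le r_0$ and $\sin\theta\ne0$, then $I-K(z)$ is invertible and $\|(I-K(z))^{-1}\|\le6/|\sin\theta|$.*

*Proof.* Fix a unit vector $f$ in the range of $E_1$. Let $q=\langle f,Pf\rangle$, and let $\chi$ be the spectral measure of $A$ at $Vf$. For $s>1$, testing $sI\mp P\succeq0$ on $f\pm(sI\mp A)^{-1}Vf$ and letting $s\downarrow1$ gives
$$
\pm q+\int\frac{d\chi(a)}{1\mp a}\le1 .
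$$
Thus $d\mu=d\chi/(1-a^2)$ is a finite measure on $(-1,1)$, and $|q+\int a\,d\mu|\le1-\int d\mu$. Moreover,
$$
\frac{\langle f,K(z)f\rangle}{z}=\Big(q+\int a\,d\mu\Big)+\int b_a\,d\mu,\qquad b_a=-a+(1-a^2)\sum_{j=1}^na^{j-1}z^j .
$$
So the numerical range of $K(z)/z$ lies in the closed convex hull $\mathcal H$ of $[-1,1]$ and the points $b_a$. It suffices to show that $1/z$ has distance at least $|\sin\theta|/6$ from $\mathcal H$.

By conjugation and the symmetry $(a,z)\mapsto(-a,-z)$, assume $0<\theta\le\pi/2$. Write
$$
b_a=\frac{z-a}{1-az}-e_a,\qquad e_a=\frac{(1-a^2)a^nz^{n+1}}{1-az}.
$$
We use $r^{n+2}\le1.02$, $1/r\ge0.99$, and $n(1-x)x^n\le1/e$ for $x\in[0,1]$.

*Case 1: $n\sin\theta\le2$.* Then $n\theta\le\pi$, so $\operatorname{Im}b_a\ge0$ for $a\ge0$. For $a=-x<0$, the bounds $|\sin j\theta|\le j\sin\theta$ and $|1+xz|^2\ge(1+x)^2/2$ give
$$
-\operatorname{Im}b_a\le\frac{(1-x^2)\sin\theta}{|1+xz|^2}\Big[1.02\,x^n\big(1+n(1+x)\big)-1\Big]\le\Big(0.04+\frac{2.04}{e}\Big)\sin\theta .
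$$
Every point of $\mathcal H$ thus has imaginary part at least $-0.8\sin\theta$, whereas $\operatorname{Im}(1/z)\le-0.99\sin\theta$.

*Case 2: $n\sin\theta>2$.* Then $r-1\le(\sin\theta)/200$. Let $\psi(w)=\operatorname{Im}w-\frac13\operatorname{Re}w$, so that $|\psi(w)|\le1.06|w|$. Put
$$
w_a=\frac{z-a}{1-az}-1=\frac{1+a}{|1-az|^2}\,(z-1)(1-a\bar z).
$$
The product $(z-1)(1-a\bar z)$ has imaginary part $(1-a)r\sin\theta$. Its real part is at most $(r-1)(1-ar)\le(r-1)(1-a)r$. Hence $\operatorname{Im}w_a\ge0$ and $\operatorname{Re}w_a\le\operatorname{Im}w_a/200$, which imply $\psi(w_a)\ge|w_a|/3$.

For $a\ge0$, since $|z-1|\ge\sin\theta$,
$$
\frac{|e_a|}{|w_a|}=\frac{(1-a)a^nr^{n+1}}{|z-1|}\le\frac{1.02}{e\,n\sin\theta}\le0.19,
$$
so $\psi(b_a-1)\ge0$. For $a<0$, we have $|1-az|\ge1$ and $|e_a|\le2.04/(en)\le0.38\sin\theta$. Therefore $\psi(w-1)\ge-0.41\sin\theta$ for all $w\in\mathcal H$. On the other hand,
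$$
\psi(1/z-1)\le-0.99\sin\theta+\tfrac13\big[(1-\cos\theta)+(r-1)\big]\le-0.65\sin\theta .
$$
The distance is at least $(0.24/1.06)\sin\theta$. ∎

### C. The Required Order

**Theorem 1 (Dense attempts).** *There is an absolute constant $C$ such that, for $T\ge100$, $1\le D\le T\le B$, and $0<\varepsilon<1/10$,*
$$
\frac{\sqrt T}{50}\le L_\varepsilon(T,D,B)\le C\sqrt{T\log(2D)\log(T/\varepsilon)} .
$$

*Proof. Upper bound.* If $D=1$, then $S(T)=\Pr(1^T)$ and Lemma 1 applies. Let $D\ge2$, and put
$$
\lambda=\log(C_0T^5/\varepsilon),\qquad m=\big\lceil\sqrt{2\lambda T/D}\,\big\rceil,
$$
with $C_0$ a large absolute constant. If $T<302mD$, then $T/D=O(\lambda)$, and (3) with $t=T$ proves the claim. Otherwise $m\ge\lambda$, and we can write $T=t_0+ND$ with integers $N\ge1$ and $300mD\le t_0<301mD$.

We use the Chebyshev approximation of a monomial [7]. Let $\mathsf T_j$ be the Chebyshev polynomials and $Z_N$ a sum of $N$ independent uniform signs. Then $x^N=\mathbb E\,\mathsf T_{|Z_N|}(x)$. Define
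$$
g(\zeta)=\zeta^{t_0}\,\mathbb E\big[\mathsf T_{|Z_N|}(\zeta^D)\mathbf 1\{|Z_N|\le m\}\big]=\sum_{t\le302mD}a_t\zeta^t .
$$
The Chebyshev recurrence gives $\sum_t|a_t|\le3^m$. The error $\Delta(\zeta)=\zeta^T-g(\zeta)$ has degree at most $T$ and satisfies two bounds.

- On $[-1,1]$, Hoeffding's inequality gives $|\Delta|\le2e^{-m^2/(2N)}\le2e^{-\lambda}$. Markov's inequality for polynomials [14] then gives $|\Delta^{(j)}|\le2T^{2j}e^{-\lambda}$ there. By Taylor expansion, $|\Delta|\le2e^{3-\lambda}$ within distance $3T^{-2}$ of $[-1,1]$.
- On $|\zeta|=1/r_0$, we have $|\Delta|\le2\cdot3^m\cdot1.01^{-300m}\le2e^{-\lambda}$.

Let $r_1=1-1/(12DT^2)$, and consider the star-shaped set
$$
\Omega=\{|z|\le r_1\}\cup\{|z|\le r_0,\ |\sin\arg z|\ge T^{-2}\}.
$$
On $\Omega$ we have $\|(I-K(z))^{-1}\|\le12DT^2$. For $|z|\le r_1$ this follows from (5), and for $|z|\ge1$ from Lemma 2. In between, (5) gives $\|K(z)-K(z/|z|)\|\le1/(12T^2)$, and we perturb the bound of Lemma 2 at $z/|z|$.

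Since $\|y(z)\|\le2D$ on $\Omega$, (4) continues $G$ analytically to a neighborhood of $\Omega$, with $|G|=O(T^5)$ on $\Omega$. The boundary $\partial\Omega$ has bounded length. At each of its points, either $|z|=r_0$ or $1/z$ is within $3T^{-2}$ of $[-1,1]$. Cauchy's formula gives
$$
\Big|S(T)-\sum_ta_tS(t)\Big|=\Big|\frac1{2\pi i}\oint_{\partial\Omega}G(z)\Delta(1/z)\frac{dz}{z}\Big|=O(T^5e^{-\lambda})\le\frac\varepsilon4 .
$$
The coefficients $a_t$ do not depend on the channel. For two channels that agree to order $L$, (3) therefore yields
$$
|S(T)-S'(T)|\le\frac\varepsilon2+2\cdot3^m(D+1)^{302m}\exp\!\Big(-\frac{L^2}{605mD}\Big).
$$
As $m\ge\lambda$, this is at most $\varepsilon$ once $L^2$ exceeds a large constant times $m^2D\log(2D)$. Finally, $m^2D\le8\lambda T$.

*Lower bound.* Let $R(\theta)$ be the dense-attempt risk of the stationary symmetric Gilbert channel that switches state with probability $\theta\in[0,1]$. Then $R(0)=1/2$. If $D\le T/10$, considering only the first loss run gives
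$$
R(1/T)\ge(1-1/T)^{D-1}\big[1-\tfrac12(1-1/T)^{T-D}\big]\ge0.7 .
$$
If $D>T/10$, the union bound gives $R(100/T)\le\frac{101}2e^{-9}<0.3$. In both cases, $R$ changes by at least $1/5$ on $[0,100/T]$.

A polynomial of degree $L$ within $1/20$ of $R$ on $[0,1]$ has derivative at most $2.1L^2$ in absolute value, by Markov's inequality. It must then satisfy $210L^2/T\ge1/10$, which fails for $L\le\sqrt T/50$. By duality for best uniform approximation [14], there are two finitely supported laws of $\theta$ with equal moments up to degree $L$ whose means of $R$ differ by at least $1/10$. Probabilities of $(L+1)$-blocks are polynomials of degree at most $L$ in $\theta$. The two mixtures are thus reversible channels that agree to order $L$. ∎

## IV. Budgeted Attempts: Feedback Raises the Order

### A. Closed-Loop Scheduling

**Theorem 2 (Sufficient order).** *If two reversible channels agree to order $L$, then every policy $\pi$ with budget $B$ satisfies*
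$$
|R_{\mathcal M}(\pi)-R_{\mathcal M'}(\pi)|\le2^B\exp\!\Big(-\frac{(L+2)^2}{2T+1}\Big).
$$
*In particular, suppose that $0<\varepsilon<1$ and*
$$
L+2\ge\sqrt{(2T+1)\big(B\log2+\log(1/\varepsilon)\big)} .\tag{6}
$$
*Then the optimal risks differ by at most $\varepsilon$, and a policy optimal for one channel is within $2\varepsilon$ of optimal for the other.*

*Proof.* A deterministic policy is a binary decision tree of depth at most $B$. Reaching a given leaf is a pattern of length $T$, and the leaf determines whether the mission fails. Summing (1) over the at most $2^B$ leaves and halving bounds the total variation distance between the two leaf distributions. Randomized policies follow by averaging. The last claims hold because the bound is uniform in $\pi$. ∎

The factor $2^B$ counts every possible feedback history, including those of policies that no designer would use. Theorem 1 shows that it is wasteful for the optimal policy when $B\ge T$. We now show that under a limited budget it gives the right order even for the optimal policy.

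### B. A Signal That Short Blocks Cannot See

We first construct two channels that a few attempts can distinguish, although their statistics agree to high order. A terminal moves diffusively through a fixed map of success probabilities. This is a random walk in a scenery, as in [15]. One map is fully random. The other has limited independence, obtained from a linear code in the standard way [16].

**Lemma 3 (Hidden signal).** *For each $\delta\in(0,1)$, there are an integer $J$ and $c_\delta\in(0,1/(2J)]$ with the following property. For all integers $n,h\ge1/c_\delta$, there are finite-state reversible channels $U^0,U^1$ such that:*

1. *every state has success probability at least $1/2$;*
2. *the channels agree to order $\lfloor c_\delta n\sqrt h\rfloor$;*
3. *a test on the slots $1+ih+2j$, $0\le i<n$, $0\le j<J$, identifies the channel with error probability at most $\delta$ under each.*

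*Proof.* We choose large integers $H$ and $H'$, a large prime $q$, a large integer $J$, and a small $a\in(0,1/2]$. They are chosen in this order and depend only on $\delta$. Then $n$ and $h$ are taken large.

*Construction.* Put $\ell=\lfloor\sqrt{ah/H}\rfloor\ge1$, $M=\lceil(Hn)^{1/3}\rceil$, and $N=M^3\le8Hn$. Divide the torus $(\mathbb Z/M\ell\mathbb Z)^3$ into $N$ cubic cells of side $\ell$. The terminal starts at a uniform position. In each slot, each coordinate independently moves by $+1$ or $-1$, with probability $a/2$ each. Every cell has a fixed label $b\in\{0,\dots,q-1\}$, identified with $\mathbb F_q$, and the success probability in that cell is $\frac12+\frac b{2q}$. The labeling and the position together form a reversible hidden state.

In $U^1$, the labels are independent and uniform. In $U^0$, cell $v$ has label $g_v\cdot s$, where $s$ is uniform in $\mathbb F_q^m$ and $m=\lfloor n/8\rfloor$. We choose the vectors $g_v$ so that any $k$ of them are linearly independent. A greedy choice works whenever $(eNq/k)^k<q^m$. This holds for $k=\lfloor c_1n\rfloor$ with a small constant $c_1>0$.

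*Agreement.* Any $k$ labels are independent and uniform in both channels. In $\ell$ consecutive slots, the terminal visits at most eight cells. Conditioning on its path shows that the channels have the same law on $\ell\lfloor k/8\rfloor$ consecutive slots. This proves item 2.

*Three likely events.* Let $v_i$ be the cell occupied in slot $1+ih$.

First, at most $n/4$ of the $v_i$ repeat an earlier cell. To bound the exception, note that the eigenvalues of one coordinate satisfy
$$
0\le1-a\Big(1-\cos\frac{2\pi j}{M\ell}\Big)\le e^{-8aj^2/(M\ell)^2},\qquad|j|\le M\ell/2 .
$$
Its $t$-step transition probabilities are thus at most $1/(M\ell)+1/\sqrt{at}$. The expected number of repeats is at most
$$
n\sum_{j=1}^n\big(M^{-1}+(Hj)^{-1/2}\big)^3\le16n/H,
$$
so the first event fails with probability at most $64/H$.

Second, the total $\ell_1$ displacement of the sequence $(v_i)$, measured in cells, is at most $H'n$. Each step has mean displacement at most $3(1+\sqrt{ah}/\ell)\le3(1+2\sqrt H)$. This event therefore fails with probability at most $3(1+2\sqrt H)/H'$. Counting starting cells, signs, and magnitudes shows that at most $N2^{(H'+6)n}$ cell sequences satisfy it.

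Third, estimate the label of $v_i$ by the label whose success probability is closest to the success frequency in its $J$ sampled slots. The event is that at most $n/4$ estimates are wrong. One estimate is wrong with probability at most $6Ja+2e^{-J/(8q^2)}$, which accounts for movement and for sampling error. The event fails with at most four times this probability.

*The test.* List all label words produced by some $s\in\mathbb F_q^m$ along some cell sequence satisfying the second event. Declare $U^0$ if the estimated word is within Hamming distance $n/4$ of the list. Under $U^0$, the test is correct on the second and third events.

Under $U^1$, suppose that the first and third events hold and the test errs. The true label word then matches a listed word in at least $n/2$ positions, of which at least $n/4$ are first occurrences of a cell. Given the path, the labels at first occurrences are independent and uniform. Such a match has probability at most
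$$
q^m\cdot N2^{(H'+6)n}\cdot2^nq^{-n/4}\le8Hn\,2^{-n},
$$
provided $q\ge2^{8(H'+8)}$. The stated order of choices makes each of the four error terms at most $\delta/4$. ∎

### C. Necessity for Assessment and Design

We now let the hidden signal tell the scheduler which slots remain usable during a blockage.

**Theorem 3 (Necessary order).** *For every $Q>1$, there are constants $c,\varepsilon_Q>0$ with the following property. Suppose that*
$$
T\ge2D,\qquad\frac1c\,\frac TD\log\frac TD\le B\le cD .\tag{7}
$$
*Then there are finite-state reversible channels $\mathcal M_0,\mathcal M_1,\bar{\mathcal M}$ that agree to order $\lfloor c\sqrt{BT}\rfloor$ and satisfy:*

1. *$R^*_{\mathcal M_0}\le\varepsilon_Q/Q$ and $R^*_{\mathcal M_1}\le\varepsilon_Q/Q$, whereas $R^*_{\bar{\mathcal M}}\ge\varepsilon_Q$;*
2. *every policy with budget $B$ has risk at least $\varepsilon_Q$ on $\mathcal M_0$ or on $\mathcal M_1$.*

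*Proof.* We choose large $\alpha$, large $\kappa\ge4$, small $\omega$, small $\delta$, and small $c$, in this order and depending only on $Q$. By (7), the quantities $B$, $D/B$, and $BD/T$ all tend to infinity uniformly as $c\to0$.

*Construction.* Take $J$ from Lemma 3, and put $n=\lfloor B/(8J)\rfloor$ and $h=2\lfloor\delta T/(2n)\rfloor$. For small $c$, the lemma applies and $c_\delta n\sqrt h\ge c\sqrt{BT}$. Take the following independent stationary processes:

- the channels $U^0$ and $U^1$ of Lemma 3;
- a parity $Y_t\in\{0,1\}$ with $Y_{t+1}=1-Y_t$;
- a two-state chain that moves from *clear* to *blocked* with probability $\omega/T$, and back with probability $\kappa/D$;
- independent Bernoulli variables $\xi_t$ with mean $\alpha/B$.

For $\sigma\in\{0,1\}$, define $\mathcal M_\sigma$ by
$$
\gamma_t=\begin{cases}U^{Y_t}_t,&\text{slot }t\text{ clear},\\ \xi_t\,\mathbf 1\{Y_t=\sigma\},&\text{slot }t\text{ blocked}.\end{cases}
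$$
Let $\bar{\mathcal M}$ be the equal mixture of $\mathcal M_0$ and $\mathcal M_1$. All three channels are reversible. On a block of $\lfloor c\sqrt{BT}\rfloor+1$ slots, $U^0$ and $U^1$ are independent and identically distributed. Exchanging them and replacing $Y$ by $1-Y$ turns $\mathcal M_0$ into $\mathcal M_1$. This proves the agreement.

*Every policy is risky on the mixture.* Consider a clear start, a first blocked slot no later than $T-D+1$, and a blocked run of at least $D$ slots. For small $c$, this has probability at least
$$
\tfrac12\,(1-e^{-\omega/2})\,(1-\kappa/D)^{D-1}\ge\omega e^{-\kappa}/16 .
$$
Condition on everything except $\sigma$ and $\xi$, including the randomness of the policy. Follow the policy along the history in which all its blocked attempts are lost. Let $n_0$ and $n_1$ count these attempts at the two parities, so $n_0+n_1\le B$. This history occurs with conditional probability
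$$
\tfrac12\big[(1-\alpha/B)^{n_0}+(1-\alpha/B)^{n_1}\big]\ge(1-\alpha/B)^{B/2}\ge\tfrac12e^{-\alpha/2}.
$$
Every policy therefore has risk at least
$$
\varepsilon_Q:=\omega e^{-\kappa-\alpha/2}/32
$$
on $\bar{\mathcal M}$. That risk is the average of the risks on $\mathcal M_0$ and $\mathcal M_1$, so item 2 follows.

*A good policy for $\mathcal M_\sigma$.* The policy makes three kinds of attempts, at most $B$ in total.

- *Learning.* It uses the $nJ\le B/8$ test slots of Lemma 3. They are odd and lie in $[1,\delta T]$. If they are clear, they show $U^{Y_1}$, so the test estimates $Y_1$.
- *Probing.* It attempts at all multiples of $g=\lceil8T/B\rceil$.
- *Rescue.* Let $t_0$ be the first slot in which the age reaches $\lceil D/2\rceil$. If $t_0>\delta T$, it attempts in the next $\lfloor3B/4\rfloor$ slots whose estimated parity is $\sigma$, as far as the mission lasts.

Put $w=\lfloor D/(2\kappa)\rfloor$. We count only the part of a blocked run inside the mission, and call the run *long* if that part has at least $D-D/\kappa$ slots. Slot $1$ is blocked with probability at most $\omega/\kappa$, so the expected number of runs is at most $2\omega$. Each run has at least $y$ slots with probability at most $e^{1-\kappa y/D}$. We obtain the following bounds.

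| | Event | Probability at most |
|---|---|---|
| (a) | a long run starts by slot $\delta T$ | $(\kappa^{-1}+\delta)\,\omega e^{2-\kappa}$ |
| (b) | there are two or more blocked runs | $2\omega^2$ |
| (c) | a blocked run has at least $5D/4$ slots | $2\omega e^{1-5\kappa/4}$ |
| (d) | some $w$ consecutive clear slots contain no successful probe | $B\,2^{-\lfloor w/g\rfloor}$ |
| (e) | the test applied to $U^{Y_1}$ errs | $\delta$ |
| (f) | there is a long run, rescue starts, and $\xi_t=0$ in all its $\lfloor3B/4\rfloor$ designated slots | $4\omega e^{2-\kappa-3\alpha/4}$ |

For (d), we take a union bound over the first probe and use item 1 of Lemma 3. For (f), condition on all processes except $\xi$. Then $t_0$ is a stopping time, and the designated slots are later than $t_0$ and known at $t_0$. Their variables $\xi_t$ all vanish with probability $(1-\alpha/B)^{\lfloor3B/4\rfloor}\le2e^{-3\alpha/4}$.

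Suppose that none of (a)–(f) occurs and $\tau\le T$. By (b) and (d), the window $[\tau-D+1,\tau]$ meets the only blocked run $[s,s']$ and has fewer than $w$ clear slots on each side of it. So the run is long, and $s'>\tau-w$. By (a), $s>\delta T$. By (e), the parity is then estimated correctly.

Before slot $s$, the age is below $w$ by (d). Hence
$$
s+D/2-w\le t_0\le\tau-\lfloor D/2\rfloor,
$$
and rescue starts. By (f), some designated slot $t_1\in(t_0,t_0+2B]$ has $\xi_{t_1}=1$. For small $c$ we have $2B+w\le\lfloor D/2\rfloor$, so $s\le t_1\le\tau-w<s'$. Thus $t_1$ is blocked, has parity $\sigma$, and is a successful attempt. It follows that $\tau\ge t_1+D$, and
$$
s'>\tau-w>s+3D/2-2w\ge s+5D/4 .
$$
This is event (c), a contradiction. The risk is therefore at most the sum of the six bounds.

*Choice of constants.* Dividing that sum by $\varepsilon_Q$ gives at most
$$
32e^2\Big[4e^{-\alpha/4}+e^{\alpha/2}\big(\kappa^{-1}+2e^{-\kappa/4}+\delta\big)\Big]+64\,\omega e^{\kappa+\alpha/2}+\frac{\delta+B\,2^{-\lfloor w/g\rfloor}}{\varepsilon_Q}.
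$$
Let $x=BD/T$. Condition (7) gives $x\ge(\log2)/c$ and $B\le xe^{cx}$, and $w/g\ge x/(27\kappa)$ for small $c$. So $B\,2^{-\lfloor w/g\rfloor}\to0$ uniformly as $c\to0$. Choosing $\alpha,\kappa,\omega,\delta,c$ in turn makes the displayed expression at most $1/Q$. This proves item 1. ∎

Take $Q=2$. For every fixed $\varepsilon<\varepsilon_2/2$, Theorems 2 and 3 give
$$
L_\varepsilon(T,D,B)=\Theta\big(\sqrt{BT}\big)
$$
throughout the range (7). For $T=2D$, the required order thus grows from $\Theta(\sqrt T)$ at a large constant budget to $\Theta(T)$ at a budget that is a small fraction of $T$. By Theorem 1, it returns to $O(\sqrt T\log T)$ at $B=T$.

## V. Numerical Values and Scope

### A. Sufficient Orders

The bounds (2) and (6) are explicit. Let $T=10^4$ and $\varepsilon=10^{-6}$. On reversible channels, order $694$ determines the risk of every policy with $B=15$ to within $\varepsilon$, and order $1533$ does so for $B=150$. For $D=1000$, order $216$ determines the certificate $\Lambda$ of every open-loop schedule to the same accuracy.

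The gain is small for short missions. With $T=60$ and $B=15$, as in the running example of [1], (6) asks for order $41$ at $\varepsilon=10^{-2}$. The constants in Theorems 1 and 3 are not optimized, and those results should be read as scaling laws.

### B. Role of the Assumptions

The lower bounds do not depend on the hidden chains being reducible. In each construction, redraw the state from its stationary law with a small probability $\eta$ in every slot. The chain becomes irreducible and aperiodic and stays reversible. Each new block probability is a fixed polynomial in old block probabilities of no greater length, so agreement to order $L$ is preserved exactly. Every risk changes by at most $T\eta$.

The upper bounds compare reversible channels with each other. They justify any reversible model that matches the statistics. They do not justify the order-$L$ Markov fit itself, which need not have a reversible hidden state. They also make no claim about fading with the Jakes spectrum.

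The construction in Theorem 3 uses an alternating component, so its transition operator has negative eigenvalues. We have not determined whether the same converse holds for the optimal risk on channels with nonnegative spectrum.

## VI. Conclusion

This paper determined the order of exact loss statistics needed to assess survival-time risk on reversible channels with unrestricted memory. At small fixed accuracy, dense attempts require order $\sqrt T$ up to a logarithmic factor. In the budget range (7), both risk assessment and policy design require order $\Theta(\sqrt{BT})$. The observation of [1] that a budget changes the relevant statistics thus has a quantitative form: a scheduler that must save attempts can profit from dependencies much longer than those that govern dense attempts.

Estimation error lies outside these results. Extrapolation from noisy data is ill-conditioned even for mixtures of exponentials [17], and the amount of data needed at these orders is not settled here.
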